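# Invexity and Tractability of Non-convex Total Variation Filtering End at the Same Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation filtering with a non-convex penalty preserves edges better than its convex counterpart, and invexity has been proposed as a way to retain global optimality for such models. We determine how far global optimality can extend. Let $\kappa$ be the weak convexity modulus of the penalty, $\lambda$ the regularization weight, and $d\ge2$ the dimension of the pixel grid. The objective is invex for all images exactly when $4d\lambda\kappa\le1$, and it is then convex. Our main result is that the problem is NP-hard for every fixed $\lambda$ with $4d\lambda\kappa>1$, under a regularity condition on the penalty. The image is the only input. Hardness persists for $N$-pixel images with a bounded number of grey levels, written with $O(\log N)$ bits, and for an error of $N^{1-\xi}$ in either the objective or the squared distance to a minimizer. The result covers the $\ell_p$, $LL_p$, Cauchy, Geman–McClure, Welsch, MCP and SCAD penalties, and we give the threshold for each.

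## 1 Introduction

Total variation (TV) filtering restores an image $u$ on a finite set of pixels $G\subset\mathbb Z^d$ by solving

$$\underset{x\in\mathbb R^G}{\text{minimize}}\;\; E_u(x)=\tfrac12\|x-u\|_2^2+\lambda g_{TV}(x),\qquad g_{TV}(x)=\sum_{v\sim v'}s(|x_v-x_{v'}|). \tag{1}$$

The sum runs over edges, that is, unordered pairs of adjacent pixels of $G$. Non-convex penalties $s$ are used because $s(w)=w$ shrinks large jumps.

Pinilla & Thiyagalingam (2024) introduced a family of *admissible* penalties that yield invex regularizers, for which every critical point is a global minimizer. Their Theorem 8 states that (1) is convex for a suitable range of $\lambda$, and their Theorem 9 asserts global convergence of ADMM under a saddle point assumption. Invex functions form a much larger class than convex ones, which suggests a question. *Is there a range of weights in which (1) is no longer convex but can still be solved globally, through invexity or by any other means?*

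Table 1: Hardness results for non-convex regularization.

| Ref | Penalty | Chosen by the reduction | Conclusion |
|---|---|---|---|
| Boykov et al. (2001) | Potts | graph and label costs | NP-hard |
| Alexeev & Ward (2010) | truncated quadratic | forward matrix and data | NP-hard |
| Chen et al. (2017) | concave near zero | forward matrix and data | NP-hard to approximate |
| This work | any in Definition 3 | **image only** | **exact threshold in $\lambda$** |

The convex side is well understood. The convex-nonconvex strategy limits the concavity of $s$ so that the fidelity term compensates for it (Blake & Zisserman, 1987; Selesnick et al., 2015; Lanza et al., 2016). The resulting condition $8\lambda\kappa\le1$ for images remains in use (Huang et al., 2026). Table 1 lists the closest work on the other side. Those reductions choose the fidelity term freely. In (1) the fidelity term, grid, penalty and weight are all fixed, and the objective may be arbitrarily close to convex.

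Our contributions are as follows.

- We show that (1) is invex for all images only when it is convex (Theorem 1).
- We prove that (1) is NP-hard to approximate at every weight beyond the convex range, in every dimension $d\ge2$ (Theorem 2).
- We compute the threshold for the standard penalties, and prove hardness of the constrained form of the problem (Section 4).

## 2 Preliminaries

We write $Q_m=\{1,\dots,m\}^d$ and $\phi(t)=\lambda s(|t|)$, with $\lambda>0$. Positive constants $c,C$ may depend on $s,\lambda,d$ and may change between occurrences. We use the critical point characterization of invexity (Mishra & Giorgi, 2008, Theorem 4.33) as a definition.

**Definition 1.** A function is *invex* if it is locally Lipschitz and every point whose Clarke subdifferential contains $0$ is a global minimizer.

**Definition 2.** A *penalty* is a continuous non-decreasing $s:[0,\infty)\to[0,\infty)$ with $s(0)=0$. It is *admissible* if $s'>0$ and $s(w)/w^2$ is non-increasing on $(0,\infty)$. Its *modulus* is the least $\kappa\ge0$ for which $s(|t|)+\kappa t^2/2$ is convex, with $\kappa=\infty$ if there is none.

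**Definition 3. (Regular Penalty)** A penalty is *regular* if it is of one of two types.

- *Curved tail.* The function $s$ is $C^2$ on $(0,\infty)$. For large $w$ we have $s''(w)=-e^{-\psi(w)}$, where $\psi$ is $C^1$ and $0<w\psi'(w)\le b_0\psi(w)$ for a constant $b_0$.
- *Flat tail.* The function $s$ is concave, and constant on some $[w_1,\infty)$. The interval $[0,w_1]$ is a finite union of closed intervals on which $s$ is analytic, endpoints included, and $s$ is not piecewise linear.

Regular penalties have $\kappa>0$. The first type allows polynomial, exponential and Gaussian decay of the curvature. The second contains MCP and SCAD.

## 3 The Threshold

### 3.1 Invexity

The largest eigenvalue of the graph Laplacian of $Q_m$ is $\mu_m=4d\cos^2(\pi/2m)$, which increases to $4d$.

**Theorem 1.** For any penalty and $G=Q_m$ with $m\ge2$, the following are equivalent: i) $E_u$ is invex for every $u$; ii) $E_u$ is convex; iii) $\lambda\kappa\mu_m\le1$.

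The proof is elementary and appears in Appendix A. The implication from iii) to ii) is the usual convex-nonconvex argument.

Thus (1) is invex for all images of all sizes exactly when $4d\lambda\kappa\le1$. Its minimizer lies in $[\min u,\max u]^G$. In this range the ellipsoid method therefore solves (1) to any accuracy in polynomial time, provided $\phi$ is polynomial-time computable (Grötschel et al., 1988).

### 3.2 Hardness

**Theorem 2.** Fix $d\ge2$, a regular penalty, a weight with $4d\lambda\kappa>1$, and $\xi\in(0,1/2]$. There is a constant $k$ such that the following task is NP-hard under polynomial-time Turing reductions.

*Input:* an image $u$ on a cube with $N$ pixels, taking at most $k$ distinct values, each a multiple of $N^{-2}$ in $[-N^\xi,N^\xi]$.

*Output:* any $x'$ for which there exists $x$ with

$$E_u(x)\le\min E_u+N^{1-\xi}\quad\text{and}\quad\|x'-x\|_2^2\le N^{1-\xi}. \tag{2}$$

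Taking $x'=x$ gives hardness of approximate minimization. Taking $x$ optimal shows that even a mean squared distance of $N^{-\xi}$ from a global minimizer is hard to attain.

The proof starts by turning non-convexity, however slight, into an ambiguity that is visible from outside a small block.

**Lemma 1.** Suppose $4d\lambda\kappa>1$, and let $m\ge2$ be least with $\lambda\kappa\mu_m>1$. There are data $u$ on $Q_m$ and a boundary pixel $o$ such that $V(t)=\min\{E_u(x):x_o=t\}$ has at least two global minimizers.

The reason is that fixing the boundary of $Q_m$ lowers the top eigenvalue to exactly $\mu_{m-1}$ (Appendix B). We use copies of this block as binary variables and join them by paths of pixels. A path favours agreement or disagreement according to the parity of its number of concave edges. This gives the following encoding, proved in Appendix C.

**Theorem 3.** Under the hypotheses of Theorem 2, there is a constant $k_0$ with the following property. From a sufficiently large connected planar graph $\Gamma$ of maximum degree three, one can compute in polynomial time

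- an integer $A\ge|\Gamma|$, polynomially bounded in $|\Gamma|$;
- a set $G$ in the interior of $Q_A$, partitioned into at most $k_0$ classes;
- a pixel of $G$ for each vertex of $\Gamma$.

There exist data $u$ on $G$, constant on each class and with $\|u\|_\infty\le A$, such that every $x$ with $E_u(x)\le\min E_u+1/A$ satisfies $|x_v|\ge1/A$ at the vertex pixels. Moreover, the vertices with $x_v>0$ form a maximum independent set of $\Gamma$.

The data need only exist, since boundedly many grey levels can be found by exhaustive search. Appendix D uses this to deduce Theorem 2 with no computability assumption on $s$ or $\lambda$.

The passage from planar independent set to spins in a field follows Barahona (1982). Weak couplings through intermediate variables are analogous to the perturbative gadgets of Oliveira & Terhal (2008). The new step is to realize both inside (1) using only the image.

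## 4 Applications

### 4.1 Thresholds for Standard Penalties

Table 2 applies the results to the functions of Pinilla & Thiyagalingam (2024), used as TV penalties. Bracketed numbers are their equation numbers, and we subtract $s(0)$ where needed.

Table 2: Regular penalties. For two-dimensional images the threshold is $\lambda=1/(8\kappa)$.

| Penalty | $s(w)$ | $\kappa$ |
|---|---|---|
| $\ell_p$, $0<p<1$ | $w^p$ | $\infty$ |
| $LL_p$ [3] | $\log(1+(w+\epsilon)^p)$ | $\frac{p(1+(1-p)\epsilon^{-p})}{(\epsilon+\epsilon^{1-p})^2}$ |
| Cauchy [4] | $\log(1+w^2/\delta^2)$ | $1/(4\delta^2)$ |
| Geman–McClure [5] | $2w^2/(w^2+4\delta^2)$ | $1/(4\delta^2)$ |
| Welsch [6] | $1-e^{-w^2/(2\delta^2)}$ | $2e^{-3/2}/\delta^2$ |
| Adaptive robust [7], $0\ne\alpha<1$ | $\frac{2-\alpha}{\alpha}\big[(1+\frac{w^2}{\delta^2(2-\alpha)})^{\alpha/2}-1\big]$ | $\frac2{\delta^2}\big(\frac{1-\alpha}{4-\alpha}\big)^{2-\alpha/2}$ |
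| [8] | $\log(1+w^2)-\frac{w^2}{2w^2+2}$ | $17/108$ |
| MCP [9] | $\int_0^w(a-t/\theta)_+\,dt$ | $1/\theta$ |
| Capped $LL_p$ [10], non-constant | $\min\{\log(1+(w+\epsilon)^p),\theta\}$ | $\infty$ |
| SCAD | $\int_0^w\min\{a,\frac{(a\theta-t)_+}{\theta-1}\}\,dt$ | $1/(\theta-1)$ |

Each finite entry is $-\inf s''$. The last three rows have flat tails. In the other rows $\psi\to\infty$ and $w\psi'(w)$ tends to a positive constant, except for Welsch, where $w\psi'/\psi\to2$.

In particular, the TV-$\ell_p$ and capped TV-$LL_p$ models in their Experiment 3 are NP-hard for every $\lambda>0$. Unless P = NP, no convergence theorem for ADMM or for accelerated proximal gradient methods can give polynomial-time global optimality for all images above the threshold.

### 4.2 Constrained Restoration

The constrained formulation has no weight that could be kept small. The following is proved in Appendix D.

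**Corollary 1.** Fix $d\ge2$, a regular penalty and $\xi\in(0,1/2]$. Given an $N$-pixel image $u$ and an integer $\epsilon\ge1$, it is NP-hard to find a feasible point whose value is within $N^{1-\xi}$ of

$$\min\{g_{TV}(x):\|x-u\|_2^2\le\epsilon\}.$$

## 5 Discussion, Limitations and Conclusions

For regular, efficiently computable penalties, three properties of (1) hold on the same range $4d\lambda\kappa\le1$: convexity, invexity for all images, and, assuming P ≠ NP, polynomial-time solvability. The convex-nonconvex parameter rule is therefore optimal among rules that guarantee efficient global minimization for every image.

The result concerns the worst case and does not contradict good performance on natural images. Our instances have a dynamic range that grows with $N$, although by an arbitrarily small power. We do not treat a fixed intensity range, isotropic TV, or piecewise linear penalties. The condition $d\ge2$ is needed: on a line, discretization and dynamic programming achieve (2) for any computable Lipschitz penalty with polynomial-time evaluation.

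## A Proof of Theorem 1

*Proof.* Clearly ii) implies i). Assume i), and take any $x$ and any $u\in\partial E_0(x)$. Up to a constant, $E_u=E_0-\langle u,\cdot\rangle$. So $x$ is critical for $E_u$, and hence minimizes it. Thus $E_0$ has a supporting affine minorant at every point, which gives ii).

Let $D$ be the difference matrix of $Q_m$. If iii) holds, then $E_0$ is the sum of the convex functions $\frac12\|x\|_2^2-\frac{\lambda\kappa}2\|Dx\|_2^2$ and $\lambda g_{TV}(x)+\frac{\lambda\kappa}2\|Dx\|_2^2$.

Conversely, assume ii). Let $\chi$ be the indicator of the pixels with even coordinate sum, so that every difference of $t\chi$ is $\pm t$. Convexity of $t\mapsto E_0(t\chi)$ shows that $\phi(t)+Ct^2$ is convex. Hence $\phi$ has a second-order expansion at almost every $t$, and the singular part of its distributional second derivative is non-negative. At such $t$, expanding $E_0$ about $t\chi$ gives $\|z\|_2^2+\phi''(t)\|Dz\|_2^2\ge0$ for all $z$. Therefore $\phi''\ge-1/\mu_m$ as a distribution, which is iii). □

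## B Proof of Lemma 1

*Proof.* With the boundary values fixed, $E_0$ is convex in the interior values. For $m=2$ there is no interior. For $m\ge3$, the Dirichlet Laplacian of the interior has top eigenvalue $4d\cos^2(\pi/(2m-2))=\mu_{m-1}$. Since $\lambda\kappa\mu_{m-1}\le1$, the decomposition in Appendix A applies.

By Theorem 1, there is a point $x$ at which the convex envelope of $E_0$ is smaller than $E_0(x)$. For a continuous superlinear function, the envelope is attained by a finite convex combination (Hiriart-Urruty & Lemaréchal, 1993, Section X.1.5). So its value is $\sum\alpha_iE_0(x^i)$, where $x=\sum\alpha_ix^i$ and all $\alpha_i>0$.

If $u$ is a subgradient of the envelope at $x$, then every $x^i$ minimizes $E_u$. The $x^i$ cannot all agree on the boundary, because interior convexity would then give $E_0(x)\le\sum\alpha_iE_0(x^i)$. Choose a boundary pixel $o$ at which two of them differ. □

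The function $V$ is continuous and satisfies $V(t)\ge t^2/4-C$.

## C Proof of Theorem 3

We begin with three facts.

First, adding $h$ to $u_v$ adds $-hx_v$ and a constant to the energy. The data can therefore create or cancel any linear term. Adding the same constant to all data translates the problem.

Second, put $W_T(z)=\phi(T+z)-\phi(T)-\phi'(T)z$, with the convention $\phi'(0)=0$. For large $|T|$,

$$|W_T(z)|\le Cz^2/|T|\qquad\text{for all }z\in\mathbb R. \tag{3}$$

Indeed, $|\phi''|$ is eventually monotone and integrable, so $|\phi''(w)|\le C/w$. This handles $|z|\le|T|/2$. For larger $z$, the at most linear growth of $\phi$ gives $|W_T(z)|\le C|z|$.

Third, consider a chain

$$I(a,b)=\min_z\Big\{\tfrac12\sum_{i=1}^{r-1}m_iz_i^2+\sum_{i=1}^rf_i(z_i-z_{i-1})\Big\},\qquad z_0=a,\quad z_r=b.$$

Suppose that all minimizers lie in an open convex set on which the objective is $C^2$ with positive definite Hessian $\mathsf H$ in $z$. The implicit function theorem shows that $I$ is $C^2$. The cofactor formula for the corner entry of the inverse of the tridiagonal matrix $\mathsf H$ gives

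$$\partial_a\partial_bI=-\frac{\prod_if_i''}{\det\mathsf H}, \tag{4}$$

evaluated at the minimizer.

### C.1 Weakly Coupled Double Wells

A planar graph of maximum degree at most four can be drawn in $\mathbb Z^2$ in polynomial time, with internally disjoint lattice paths as edges (Tamassia & Tollis, 1989). Fix such a drawing of $\Gamma$. Call its $n$ lattice points *sites*, and its arbitrarily oriented unit segments *links*. On the path of each edge, declare one link an *exclusion* link and the others *equality* links. Every site has degree at most three.

Let $\varepsilon=n^{-10}$ and $J=n^{-\nu}$ for a constant $\nu\ge11$. Fix constants $0<\tau_v<R$, with $\tau_v$ depending only on $\deg v$, and put $\rho_v(t)=\big||t|-\tau_v\big|$. Consider

$$\mathcal E(t)=\sum_{\text{sites }v}\big(U_v(t_v)-h_vt_v\big)+\sum_{\text{links }e=vv'}I_e(t_v,t_{v'}). \tag{5}$$

The continuous functions $U_v$ and $I_e$ depend only on $n$ and, respectively, on $\deg v$ and the kind of $e$. Write $U_v^{\rm out}(t)=U_v(t)\mathbf 1_{|t|>R}$.

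**Lemma 2.** Assume that, as $n\to\infty$:

- (S1) $U_v(\pm\tau_v)\le C\varepsilon$ and $U_v\ge c\min(\rho_v,\rho_v^2)-C\varepsilon$.
- (S2) $|I_e(a,b)|\le C\varepsilon+\frac16\big(U_v^{\rm out}(a)+U_{v'}^{\rm out}(b)\big)$ on $\mathbb R^2$.
- (S3) On $[-R,R]^2$, $I_e$ is $C^2$ and $\partial_a\partial_bI_e=\mp Jn^{o(1)}$ uniformly, with the minus sign for equality links and the plus sign for exclusion links.

Then for large $n$ there are $h_v=O(\varepsilon)$ such that every $t$ with $\mathcal E(t)\le\inf\mathcal E+J/(2n^2)$ has $|t_v|\ge\tau_v/2$ at all sites, and the vertices with $t_v>0$ form a maximum independent set of $\Gamma$. Each $h_v$ depends only on $n$, on whether $v$ is a vertex, on the kinds and orientations of its links, and on the degrees of its neighbours.

*Proof.* On $[-R,R]^2$ define

$$K_e(a,b)=\int_{-\tau_v}^a\int_{-\tau_{v'}}^b\partial_1\partial_2I_e.$$

This function is $Jn^{o(1)}$-Lipschitz and vanishes if $a=-\tau_v$ or $b=-\tau_{v'}$. Also $K_e(\tau_v,\tau_{v'})=\mp k_e$, where $k_e=Jn^{o(1)}$. By (S2), $I_e-K_e$ is a sum of two one-variable functions of size $O(\varepsilon)$. So on $[-R,R]^n$,

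$$\mathcal E=\sum_v\tilde U_v+\sum_eK_e,\qquad\tilde U_v(t)=U_v(t)-h_vt+O(\varepsilon).$$

*Choice of fields.* Let $m_v^-$ and $m_v^+$ be the minima of $\tilde U_v$ on $[-R,0]$ and $[0,R]$. Put $\omega=J/n^2$ and choose $h_v$ so that

$$m_v^+-m_v^-=\tfrac12\sum_{\text{equality }e\ni v}k_e-\omega\mathbf 1_{v\in\Gamma}.$$

The right side is $O(\varepsilon)$. By (S1), the left side is at most $-h_v\tau_v+C\varepsilon$ for $h_v>0$, and at least $|h_v|\tau_v-C\varepsilon$ for $h_v<0$. The intermediate value theorem gives a solution $h_v=O(\varepsilon)$ with the stated dependence. By (S1) again, the two minima are attained within $C\sqrt\varepsilon$ of $-\tau_v$ and $\tau_v$.

*The discrete problem.* For $\sigma\in\{0,1\}^n$ let

$$\mathcal H(\sigma)=\sum_{\text{equality}}\tfrac{k_e}2(\sigma_v-\sigma_{v'})^2+\sum_{\text{exclusion}}k_e\sigma_v\sigma_{v'}-\omega\sum_{v\in\Gamma}\sigma_v.$$

The first two sums vanish exactly on the configurations that encode independent sets. For large $n$ we have $k_e/2\ge(n+1)\omega$. Hence any $\sigma$ with $\mathcal H(\sigma)<\min\mathcal H+\omega$ encodes a maximum independent set.

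*Comparison.* By (S1), $|h_vt|\le C\varepsilon+\frac14U_v^{\rm out}(t)$. With (S2) and $\deg v\le3$, this gives

$$\mathcal E(t)\ge c\sum_v\min\big(\rho_v(t_v),\rho_v(t_v)^2\big)-Cn\varepsilon.$$

Since $\inf\mathcal E\le Cn\varepsilon$, any $t$ as in the statement has $\rho_v(t_v)\le Cn^{-9/2}$ for all $v$. Put $\sigma_v=\mathbf 1_{t_v>0}$. Moving each $t_v$ to the nearer of $\pm\tau_v$ changes $\sum K_e$ by at most $Jn^{-7/2+o(1)}=o(\omega)$. Therefore

$$\mathcal E(t)\ge\sum_vm_v^-+\mathcal H(\sigma)-o(\omega).$$

Evaluating $\mathcal E$ at points attaining the $m_v^\pm$ gives, in the same way, $\inf\mathcal E\le\sum_vm_v^-+\min\mathcal H+o(\omega)$. Thus $\mathcal H(\sigma)<\min\mathcal H+\omega$. □

It remains to obtain (5) from (1) by minimizing over all pixels except one per site.

### C.2 Curved Tails

We first sharpen Lemma 1 to a double well with quadratic growth.

**Lemma 3.** Let $V$ be continuous, with $V(t)\ge t^2/4-C$ and at least two global minimizers. There are $h',\theta$ such that

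$$V^+(y)=\min_t\big\{V(t)-h't+\phi(y-t)+\tfrac12(y-\theta)^2\big\}$$

has exactly two minimizers $y_\pm$, and $V^+(y)-\min V^+\ge c\operatorname{dist}(y,\{y_\pm\})^2$.

*Proof.* Let $q(r)=\min_w\{\phi(w)+\frac12(w-r)^2\}$. For large $r$, let $w(r)$ be the large solution of $w+\phi'(w)=r$. By (3), the objective at $w(r)+z$ exceeds its value at $w(r)$ by at least $z^2/4$. Differentiation gives

$$q'=\phi'(w),\qquad q''=\frac{\phi''(w)}{1+\phi''(w)}<0,\qquad q'''=\frac{\phi'''(w)}{(1+\phi''(w))^3}>0.$$

Put $q_\theta(t)=q(\theta-t)-q(\theta)+q'(\theta)t$. Since $0\le q\le\phi$, the proof of (3) gives $|q_\theta(t)|\le Ct^2/\theta$.

Let $t_1<t_2$ minimize $V$. There is $R_0>\max_i|t_i|$ such that, for all large $\theta$ and $|h|\le1$, the function $V(t)+q_\theta(t)-ht$ exceeds its minimum by at least $1$ outside $[-R_0,R_0]$. It has no minimizer in $(t_1,t_2)$, because $q_\theta$ is strictly concave there. The difference between its minima on $[-R_0,t_1]$ and $[t_2,R_0]$ changes sign as $h$ runs through $[-1,1]$. So for some $h=h(\theta)$ it has global minimizers $t_-(\theta)\le t_1$ and $t_+(\theta)\ge t_2$. Let $F_\theta$ be this function minus its minimum.

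Restrict $\theta$ to a compact interval $\Theta$ of large values. For $\theta'<\theta$, the difference $F_{\theta'}-F_\theta$ is $C^2$ on $[-R_0,R_0]$, and

$$(F_{\theta'}-F_\theta)''\le-c(\theta-\theta'). \tag{6}$$

The difference is non-negative at $t_\pm(\theta)$, so it is positive between them. Hence $t_+$ is non-increasing and $t_-$ is non-decreasing.

By Lebesgue's theorem, both are differentiable at some interior point $\theta\in\Theta$, which we now fix. There is $C_1$ such that $|t_\pm(\theta')-t_\pm(\theta)|\le C_1|\theta'-\theta|$ on $\Theta$ and $\theta\pm R_0/C_1\in\Theta$. Let $t\in[-R_0,R_0]$ be at distance $r>0$ from $\{t_\pm(\theta)\}$, and put $\eta=r/(2C_1)$. We proceed by cases.

- Suppose $t_-(\theta)<t<t_+(\theta)$. The function $F_\theta-F_{\theta+\eta}$ is non-negative at $t_\pm(\theta+\eta)$. The point $t$ lies between these two points, at distance at least $r/2$ from both and at least $(t_2-t_1)/2$ from one. By (6), $F_\theta(t)\ge(F_\theta-F_{\theta+\eta})(t)\ge c\eta r$.
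- Suppose $t>t_+(\theta)$. The function $F_{\theta-\eta}-F_\theta$ is non-negative at $t_-(\theta)$ and non-positive at $t_+(\theta-\eta)\le t-r/2$. By (6), it is at most $-c\eta r$ at $t$. Again $F_\theta(t)\ge c\eta r$. The case $t<t_-(\theta)$ is symmetric.

Thus $F_\theta(t)\ge cr^2$. Take $h'=h(\theta)-q'(\theta)$. Minimizing the expression in the lemma over $y$ gives $F_\theta(t)$ plus a constant. For $|t|\le R_0$, the minimizer is $y(t)=\theta-q'(\theta-t)$, which is Lipschitz and strictly monotone. Any other $y$ costs at least $(y-y(t))^2/4$ more. With $y_\pm=y(t_\pm(\theta))$ we obtain

$$V^+(y)-\min V^+\ge\min\{1,c\operatorname{dist}(y,\{y_\pm\})^2\}.$$

The bound $V^+(y)\ge\frac12(y-\theta)^2-C$ completes the proof. □

To change the sign of a coupling, we need an edge that behaves convexly.

**Lemma 4.** There is $w_*\ge0$ with $r^2/4+W_{w_*}(r)\ge cr^2$ for all $r$, such that either (a) $w_*>0$ and $\phi''(w_*)>0$, or (b) $w_*=0$ and $r^2/4+\phi(r)\ge c|r|$ for all $r$.

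*Proof.* Put $f(w)=w^2/4+\phi(w)$. If $\inf_{w>0}f(w)/w>0$, then (b) holds. Otherwise, for every $p>0$ all minimizers of $f(w)-pw$ are positive. The largest one, $P(p)$, is non-decreasing in $p$ and satisfies $f'(P(p))=p$.

For large $p$ we have $P(p)=2p-2\phi'(P(p))<2p$. Since $\int_0^pP'\le P(p)$, there is a point $p$ at which $P'$ exists and is less than $2$. Put $w_*=P(p)$. Then $f''(w_*)P'(p)=1$, so $\phi''(w_*)>0$.

Every minimizer at $p$ is at least $P(p')$ for all $p'<p$. Continuity of $P$ at $p$ therefore makes $w_*$ the unique minimizer. It is non-degenerate and $f$ grows quadratically, which gives the stated bound. □

**Sites.** Fix an even $M\ge2m+4$. Place site $v$ at pixel $Mv$ in a coordinate plane, and realize each link by the straight path of $M$ edges. Each site has an unused direction in the plane. Put one pixel at distance one in that direction. Behind it, put a copy of the cube of Lemma 1, with $o$ at distance two on the face nearest the site. These pixels form $G$, and there are no adjacencies other than the intended ones.

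Apply Lemma 3 twice, first to the intermediate pixel and then to the site pixel, and translate the data. Minimizing over the cube and the intermediate pixel then leaves, up to a constant, a site energy $U$ with $U(\pm\tau)=0$ and $U(t)\ge c(|t|-\tau)^2$ for some $\tau>0$. This is (S1). We take $R=2\tau$.

**Links.** Assign reference values $\bar x_0,\dots,\bar x_M$ along each link:

$$\text{equality: }0,T,0,T,\dots,T,0;\qquad\text{exclusion: }0,T,2T,2T+w_*,0,T,0,\dots,T,0.$$

Call every edge of a link *weak*, except the one with difference $w_*$. Put $\gamma=-\phi''$ and $\nu=11(M+2^{b_0})$. Choose a large $T$ for each kind of link by solving

$$\gamma(T)^M=J\quad\text{(equality)},\qquad\gamma(T)^{M-2}\gamma(2T)=J\quad\text{(exclusion)}.$$

Definition 3 gives $\gamma(w+O(1))=\gamma(w)^{1+o(1)}$ and $\gamma(2w)\ge\gamma(w)^{2^{b_0}+1}$ for large $w$. Hence $J\le\gamma(T)\le n^{-11}$, so that $T\to\infty$ and $T\le C/J$.

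Choose the data to cancel all linear terms of the link in $z=x-\bar x$, including those at the two sites. Up to a constant, the link contributes

$$I_e(a,b)=\min_z\Big\{\tfrac12\sum_{i=1}^{M-1}z_i^2+\sum_{i=1}^MW_{\bar x_i-\bar x_{i-1}}(z_i-z_{i-1})\Big\},\qquad z_0=a,\quad z_M=b.$$

Without the weak edges, the objective is at least $c\sum_{0<i<M}z_i^2$, by Lemma 4. By (3) and the bound on $\gamma$, a weak edge with end values $z,z'$ has absolute value at most

$$C\varepsilon+o(1)\big(z^2\mathbf 1_{|z|>R}+z'^2\mathbf 1_{|z'|>R}\big).$$

Since $t^2\mathbf 1_{|t|>R}\le CU^{\rm out}(t)$, this proves (S2), where the upper bound comes from setting the interior variables to zero. It also shows that for bounded $a,b$ all minimizers are $O(\sqrt\varepsilon)$.

In case (b) of Lemma 4, minimizers for an exclusion link have $z_2=z_3$. Indeed, replacing these two values by their mean gains $c|z_3-z_2|$ and costs only $o(1)|z_3-z_2|$ on the weak edges. We then merge them into one variable of weight two.

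In either case, the objective is $C^2$ and uniformly strongly convex in a fixed neighbourhood of zero. So (4) applies, with $c\le\det\mathsf H\le C$. The weak curvatures are negative and their product has modulus $Jn^{o(1)}$. There are $M$ of them in an equality link and $M-1$ in an exclusion link. The remaining factor in case (a) tends to $\phi''(w_*)>0$. This proves (S3).

Finally, add the fields of Lemma 2 to the site data. The datum of a pixel is determined by its position in a cube or link, by its being an intermediate pixel, or by the local pattern of its site. This gives boundedly many classes. All sizes and inverse tolerances are polynomial in $n$, so Theorem 3 holds with $A$ a sufficiently large fixed power of $n$.

### C.3 Flat Tails

Now $\phi$ is subadditive and $L$-Lipschitz, where $L=\phi'(0+)\in(0,\infty)$, and $\phi(r)=L|r|+O(r^2)$. Distant grey levels no longer interact, so we obtain weak couplings from long paths.

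A *run* is a path of pixels of degree two in $G$ that share one datum. Replace all values on a run by the one among them closest to the datum. The fidelity term does not increase, and by subadditivity neither does the penalty. When minimizing, we may therefore treat a run of $\ell$ pixels as one variable with fidelity weight $\ell$.

**Lemma 5.** For $V$ as in Lemma 1, there are $h$, $y_*$, $\beta\in(0,L/2]$ and $\alpha\in(0,1]$ such that $F(y)=\min_t\{V(t)+ht+\phi(y-t)\}$ satisfies

$$F(y_*+r)=F(y_*)+\beta r-\beta|r|+O(|r|^{1+\alpha})\qquad(r\to0).$$

*Proof.* Let $w_1$ be the first positive point at which $\phi$ reaches its maximum $\phi_\infty$. Let $t_1<t_2$ minimize $V$. For $h>0$, let $V_h$ be $V(t)+ht$ minus its minimum. All its minimizers are at most $t_1$, so for $\eta>0$,

$$V_{h+\eta}(t)\ge V_h(t)+\eta(t-t_1). \tag{7}$$

Put $F_h(y)=\min_t\{V_h(t)+\phi(y-t)\}$. This function is $L$-Lipschitz and at most $\phi_\infty$. The number $y(h)=\sup\{y:F_h(y)<\phi_\infty\}$ is finite.

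Let $r_0=\min\{w_1,(t_2-t_1)/2\}$. Testing $t=t_2$ at $y=t_2+w_1-r_0$ shows that $y(h)\ge t_1+w_1+r_0$ for small $h$. If $F_h(y)<\phi_\infty$, its minimizing $t$ satisfies $|y-t|<w_1$. By compactness, $F_h(y(h))=\phi_\infty$ is therefore attained at some $t\ge t_1+r_0$. Applying this at $h+\eta$ and using (7) gives

$$F_h(y(h+\eta))\le\phi_\infty-\eta r_0.$$

In particular $y(h)$ is strictly decreasing for small $h$. Fix a small $h$ at which it is differentiable, and put $y_*=y(h)$. Then $F_h$ is constant to the right of $y_*$, while $F_h(y_*-r)\le\phi_\infty-cr$ along a sequence $r\downarrow0$.

Near $y_*$, the function $F_h$ is the minimum of a continuous semianalytic function over a fixed compact cube of pixel values. It is therefore subanalytic. A continuous subanalytic function of one variable has one-sided convergent expansions in fractional powers (Bierstone & Milman, 1988). The preceding inequality and the Lipschitz bound force the left expansion to be $\phi_\infty-2\beta r+O(r^{1+\alpha})$ with $0<2\beta\le L$. □

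We absorb $h$ into the data of the cube and translate them so that $y_*=0$.

**Connectors.** Take an open interval in $(0,\infty)$ on which $\phi$ is analytic and $\phi''<0$. Choose $w,w'$ in it and an integer $j\ge1$ with $jw=(j+1)w'$. Let $\ell_0>m$ be a large constant integer. A connector is a path joining two terminals of reference value zero.

- The equality connector is one run of $2j\ell_0$ pixels, with reference value $w$.
- The exclusion connector consists of $2j$ runs of $\ell_0$ pixels. From one terminal to the other, the reference value rises $j$ times by $w$ and then falls $j+1$ times by $w'$.

Cancel the linear terms as before, and let $P_e(y,y')$ be the minimum of the resulting chain for terminal values $y,y'$. Each remainder $W$ is $2L$-Lipschitz. So $P_e$ is $2L$-Lipschitz in each argument, and minimizing deviations are at most $4L/\ell_0$.

For large $\ell_0$ and small $y,y'$, all differences stay in the chosen interval up to sign, and (4) applies. Hence $P_e$ is $C^2$ near zero, with $P_e(0)=0$ and $\nabla P_e(0)=0$. The two connectors have $2$ and $2j+1$ concave edges. So $\partial_1\partial_2P_e(0)$ is negative for equality and positive for exclusion.

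**Layout.** Take an integer $\nu\ge11/\alpha$ and put $\ell=n^\nu=1/J$. Space the sites $2\ell+2j\ell_0+1$ apart. Each link consists of a run of $\ell$ pixels, a connector, and another run of $\ell$ pixels. The two long runs are the terminals, and their data cancel the connector's linear terms.

In an unused direction at each site, place a run of $\ell$ pixels with datum $\beta/\ell$, followed by the cube, attached at $o$. Again there are no unintended adjacencies. Give site $v$ the datum $h_v$, write its value as $t_v/\ell$, and multiply the energy by $\ell$.

**Sites.** Put $\phi_\ell(r)=\ell\phi(r/\ell)$ and $R=3L/4$. For $\zeta\in\{0,\beta\}$ let

$$\Lambda_\zeta(a)=\min_Y\{\phi_\ell(a-Y)+\tfrac12Y^2-\zeta|Y|\}.$$

Here and below, $Y/\ell$ is the value of a long run. The Lipschitz bounds force every minimizing $Y$ into $[-3L,3L]$, whatever the site values. By Lemma 5, the cube and its run therefore contribute $\Lambda_\beta(t_v)+O(\varepsilon)$, up to a constant and uniformly on $\mathbb R$.

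The function $\frac12Y^2-\zeta|Y|$ is $R$-Lipschitz on $[-R,R]$ and increases with $|Y|$ outside it. Also $\phi_\ell(r)\ge(L-o(1))|r|$ for bounded $r$. Hence for $|a|\le R$ the minimizer is $Y=a$, and $\Lambda_\zeta(a)=\frac12a^2-\zeta|a|$. Truncating $Y$ shows that the even function $\Lambda_\zeta$ is non-decreasing on $[R,\infty)$.

Assign a term $\Lambda_0$ from each link to each of its two sites. With a suitable additive constant, the site energy becomes

$$U_v(a)=\frac{a^2}{2\ell}+\Lambda_\beta(a)+(\deg v)\Lambda_0(a)+\frac{\beta\tau_v}2+O(\varepsilon),\qquad\tau_v=\frac\beta{1+\deg v}.$$

On $[-R,R]$ it equals $\frac12(1+\deg v)(|a|-\tau_v)^2+O(\varepsilon)$. Outside this interval, monotonicity bounds it below by a positive constant. It is also at least $a^2/(2\ell)+\phi_\ell(a)-C\ge c|a|-C$. This proves (S1).

**Links.** The remaining link energy is

$$I_e(a,b)=\min_{Y,Y'}\Big\{\phi_\ell(a-Y)+\phi_\ell(b-Y')+\tfrac12(Y^2+Y'^2)+\ell P_e\big(\tfrac Y\ell,\tfrac{Y'}\ell\big)\Big\}-\Lambda_0(a)-\Lambda_0(b).$$

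On $[-3L,3L]^2$, the term containing $P_e$ and its gradient are $O(1/\ell)$. So $I_e=O(1/\ell)$ everywhere, which gives (S2). For $|a|,|b|\le R$, the margin $L-R>0$ again forces $Y=a$ and $Y'=b$. Hence $I_e(a,b)=\ell P_e(a/\ell,b/\ell)$, whose mixed derivative is $J(\partial_1\partial_2P_e(0)+o(1))$. This gives (S3).

Lemma 2 now applies. There are boundedly many kinds of runs, and the rescaling costs a factor $\ell$ in each tolerance. So Theorem 3 again holds with $A$ a fixed power of $n$. □

## D Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Finding a maximum independent set in a connected planar graph of maximum degree three is NP-hard (Garey & Johnson, 1977). Small graphs can be solved directly. For a large graph, take $A,G,u$ from Theorem 3, and write $E^G$ for the energy on $G$.

Tile a cube with $B$ copies of $Q_A$, each containing a copy of $G$. Choose $N=BA^d$ to be a fixed power of $A$ with $N^\xi\ge A^{d+5}$. Call the pixels outside the copies of $G$ the *background*, and put $H=A^{d+4}$. For each pixel $v$, let $n_v$ count the edges at $v$ that join a copy to the background. Define

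$$u_v^\star=u_v-n_v\phi'(H)\ \text{ on the copies},\qquad u_v^\star=H+n_v\phi'(H)\ \text{ on the background}.$$

Let $x^i$ be the restriction of $x$ to copy $i$, and put $z=x-H$ on the background. Up to a constant,

$$E_{u^\star}(x)=\sum_iE^G(x^i)+\tfrac12\|z\|_2^2+\sum_{\text{background edges}}\phi(z_v-z_{v'})+\sum_{\text{joining edges}}W_H(z_v-x_{v'}).$$

Put $\Delta_i=E^G(x^i)-\min E^G$. Since $\min E^G\le\frac12\|u\|_2^2$ and $\|u\|_2^2\le A^{d+2}$, we have $\|x^i\|_2^2\le4\Delta_i+4A^{d+2}$. By (3), the last sum has modulus at most

$$\frac CH\Big(\|z\|_2^2+\sum_i\Delta_i\Big)+CBA^{-2}.$$

The background edges are non-negative and vanish at $z=0$. Comparing $x$ with the point that has $z=0$ and minimizes every copy gives

$$\tfrac12\sum_i\Delta_i\le E_{u^\star}(x)-\min E_{u^\star}+CBA^{-2}. \tag{8}$$

The image $u^\star$ is constant on at most $k=(k_0+1)(2d+1)$ computable classes, and $\|u^\star\|_\infty\le2H$. Query the assumed algorithm on every assignment to these classes of multiples of $N^{-2}$ in $[-N^\xi,N^\xi]$. There are $O(N^{3k})$ queries.

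One query $\tilde u$ has $\|\tilde u-u^\star\|_2\le N^{-3/2}$. Let $x'$ be its answer and let $x$ be as in (2). Comparison with the zero image shows that $x$ and every minimizer of $E_{u^\star}$ have norm at most $3N$. Since $E_{\tilde u}-E_{u^\star}$ is affine with gradient $u^\star-\tilde u$,

$$E_{u^\star}(x)-\min E_{u^\star}\le N^{1-\xi}+6N^{-1/2}\le2BA^{-5}.$$

By (8), the average of the $\Delta_i$ is $O(A^{-2})$. By (2), the average of $\|x'^i-x^i\|_2^2$ is at most $A^{-5}$. Markov's inequality gives a copy with $\Delta_i\le1/A$ and $\|x'^i-x^i\|_2<1/A$. By Theorem 3, the signs of $x'$ on that copy give a maximum independent set.

The reduction reads the signs from every copy in every answer, discards the sets that are not independent, and returns a largest remaining set. □

*Proof of Corollary 1.* Fix $\lambda$ with $4d\lambda\kappa>1$, and run the preceding reduction with $\xi/2$ in place of $\xi$. For each query image $u$, call the constrained solver for every integer $1\le\epsilon\le\|u\|_2^2+1$.

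A minimizer $x^*$ of $E_u$ satisfies $\|x^*-u\|_2\le\|u\|_2$. So one call has $\|x^*-u\|_2^2\le\epsilon\le\|x^*-u\|_2^2+1$. Its answer has energy at most $\min E_u+\frac12+\lambda N^{1-\xi}$, which is at most $\min E_u+N^{1-\xi/2}$ for large $N$. Decoding all the answers again produces a maximum independent set. □
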